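# A Level of n Pseudolines Can Have Ω(n^{1.1}) Vertices, with an Application to the Neighbor Queries of DBSCAN

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ma and Li argue that the k-nearest neighbors query computes more than DBSCAN needs, and replace it by the ε-minpts query. We study the difference between the two queries when the query point moves or the metric is tuned. In many such sweeps, any two data points exchange their distance order at most once. Counting the k-nearest-neighbor sets under this assumption alone is the k-level problem for pseudolines. The best known lower bound was $n\,e^{\Omega(\sqrt{\log k})}$, and the upper bound is $O(nk^{1/3})$. We prove the lower bound $\Omega(nk^{1/10})$ for all $1\le k\le n/2$ by an explicit construction. Hence the near-linear bound that Erdős, Lovász, Simmons and Straus conjectured for halving lines is false for pseudolines. As an application, we obtain such a sweep along a segment in $R^3$, under a nearly Euclidean norm that depends on n and k. Along it, every ε-neighborhood changes at most n times, while the k nearest neighbors take $\Omega(nk^{1/10})$ values. No new bound is claimed for straight lines or for the $L_p$ metrics themselves.**

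***Index Terms*—k-level, pseudolines, halving lines, k-nearest neighbors, DBSCAN, ε-minpts query**

## I. Introduction

DBSCAN [1] calls a point a core-point if at least $minpts$ data points lie within distance $\epsilon$ of it. This can be tested by range search, or by finding the $k=minpts$ nearest neighbors (kNN). Ma and Li [2] use kNN sets to identify core-points and to form pre-clusters, in $L_p$ metrics with arbitrary $p$. They also point out that kNN does unnecessary work, and they isolate the threshold test as the *ε-minpts query*. They show that this query never needs more distance computations than kNN, but give no quantitative gap.

One way to measure the information in a query is to count how often its answer changes as a parameter varies. The parameter may be the position of the query point on a line, as in continuous nearest neighbor search [3]. It may also be the weight of a feature, or the exponent $p$. We call such a one-parameter family a *sweep*. In these examples each data point enters and leaves the $\epsilon$-ball at most once, so an $\epsilon$-neighborhood changes $O(n)$ times.

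The kNN set is much harder to control. Many sweeps are *single-crossing*: two data points are equidistant from the query at most once. Their distance curves then behave like pseudolines, and the $k$-th smallest distance traces a *level* of the arrangement. Does this property keep the number of kNN sets close to linear?

For straight lines this is the planar $k$-set problem. Erdős, Lovász, Simmons and Straus [4] conjectured the bound $O(n^{1+\delta})$ for every $\delta>0$. The classical upper and lower bounds hold for lines and pseudolines alike, and all the lower bounds are of order $n^{1+o(1)}$. This paper shows that the answer for pseudolines is negative. Table I summarizes the bounds.

TABLE I: Vertices of the middle level of $n$ curves

| | lower bound | upper bound |
|---|---|---|
| lines | $n\,e^{\Omega(\sqrt{\log n})}$ [5], [6] | $O(n^{4/3-c})$, some $c>0$ [7] |
| pseudolines, before | $n\,e^{\Omega(\sqrt{\log n})}$ [8], [5] | $O(n^{4/3})$ [9] |
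| pseudolines, this paper | $\Omega(n^{1.1})$ | unchanged |

### A. Contributions

First, we prove a polynomially superlinear lower bound. Here a *$k$-set* of an arrangement is a set of $k$ curves that lie strictly below all the others on some vertical line.

**Theorem 1.** *For all integers $1\le k\le n/2$, there is a simple arrangement of $n$ pseudolines with at least $nk^{1/10}/408$ distinct $k$-sets. It has $\Omega(nk^{1/10})$ vertices with exactly $k-1$ pseudolines strictly below them.*

Consequently, no proof of the conjecture of [4] can rest only on the fact that two lines cross once.

Second, we deduce that one generator can occur $\Omega(n^{1.1})$ times in a reduced word of the symmetric group $S_n$.

Third, we realize the arrangement by a query moving along a segment in $R^3$, under a small perturbation of the Euclidean norm chosen for the given $n$ and $k$. This separates kNN from the ε-minpts query by a polynomial factor in the number of changes, even in a single-crossing sweep.

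### B. Paper organization

Section II reviews related work. Section III gives the definitions and reduces the problem to one about sequences of sets. Section IV presents the construction and proves Theorem 1. Section V derives the consequences, and Section VI concludes.

## II. Related Works

### A. Levels and k-sets

Lovász [10] and Erdős et al. [4] proved the upper bound $O(n\sqrt k)$ for lines, and Dey [11] improved it to $O(nk^{1/3})$. Tamaki and Tokuyama [9] extended Dey's bound to pseudolines. A recent preprint [7] obtains a power saving over $n^{4/3}$ for halving lines of point sets. Sharir and Ziv [12] treat pseudoplanes and review the area.

The first superlinear lower bound was $\Omega(n\log n)$ [4]. The closest earlier work is the bound $n\,2^{\Omega(\sqrt{\log n})}$ of Klawe, Paterson and Pippenger [8] for pseudolines. Tóth [5] achieved $n\,e^{\Omega(\sqrt{\log k})}$ with straight lines, and Nivasch [6] improved the constant in the exponent for halving lines. Eppstein [13] showed that Dey's bound is tight for parametric optimization over general matroids. That result does not apply to a single level, which is the case of a uniform matroid.

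We borrow from [4]–[6] the use of recursion and the replacement of one element by many parallel copies. In [5], [6], each constant-factor gain in vertices per curve multiplies the number of curves by a factor that grows from round to round. In our construction this factor stays bounded.

The encoding of arrangements by permutations is due to Goodman and Pollack [14]. The set condition in Section III-C is an ordered form of the strong separation of Leclerc and Zelevinsky [15]. Lemma 2 is essentially their correspondence between such families and arrangements, and we include a proof for completeness.

### B. Neighbor queries to solve DBSCAN

The original algorithm [1] uses range search. Ma and Li [2] compare range search, kNN and the ε-minpts query by simulating one algorithm with another and stopping early. We compare the answers to the queries instead. We use the definitions of [2], but none of its theorems.

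## III. Preliminaries

We write $[n]=\{1,\dots,n\}$. Inequalities, minima and maxima of vectors are taken coordinatewise. A scalar used as a vector denotes the constant vector.

### A. DBSCAN terminologies

Let $P=\{p_1,\dots,p_n\}$ be the data and $q$ a query point. Range search returns $Ball(q,\epsilon)\cap P$. The ε-minpts query decides whether this set has at least $k=minpts$ points. The kNN query returns the set $NN(k,q,P)$ of the $k$ points closest to $q$. We consider this set only when it is unique.

### B. Sweeps and pseudolines

**Definition 1** (sweep)**.** *A sweep is a family of continuous functions $D_1,\dots,D_n$ on an interval, where $D_a(\tau)$ is the distance from the query to $p_a$ at parameter $\tau$. It is single-crossing if $D_a-D_b$ has at most one zero for all $a\ne b$.*

**Lemma 1.** *The following sweeps are single-crossing, provided that no two distance functions are identical.*

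1. *The query moves along a line in the Euclidean metric.*
2. *The query moves along an axis-parallel line in $L_p$, $1<p<\infty$.*
3. *The weight of one coordinate varies in a weighted $L_p$ metric, $1\le p<\infty$.*

*Proof.* In case 1, $D_a^2-D_b^2$ is affine in $\tau$. In case 3, $D_a^p-D_b^p$ is affine in the weight. In case 2, it has the form $|\tau-\alpha|^p-|\tau-\beta|^p+\gamma$, which is constant or strictly monotone by strict convexity. □

An *arrangement of pseudolines* is a family of graphs of continuous functions $R\to R$, any two of which meet exactly once and cross there. The meeting points are its *vertices*. It is *simple* if no three graphs share a point.

### C. Separated sequences

**Definition 2** (separated sequence)**.** *A sequence $S_1,\dots,S_T$ of subsets of $[n]$ is separated if, for all $s<t$, every element of $S_t\setminus S_s$ is smaller than every element of $S_s\setminus S_t$.*

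**Lemma 2.** *For every separated sequence of $k$-element subsets of $[n]$, there is a simple arrangement of $n$ smooth pseudolines in which each of these subsets is a $k$-set. In this arrangement, the number of $k$-sets is one more than the number of vertices with exactly $k-1$ pseudolines strictly below them.*

*Proof.* Let $\pi_0$ be the list $(n,\dots,1)$. Obtain $\pi_t$ from $\pi_{t-1}$ by moving the elements of $S_t$ to the front, preserving the order within $S_t$ and within its complement. Let $\pi_{T+1}=(1,\dots,n)$.

Fix $a<b$. In $\pi_0$, the element $b$ precedes $a$. Suppose that $a$ overtakes $b$ at step $s$, and that $b$ overtakes $a$ at a later step $t$. Then $t\le T$. Of the two elements, $S_s$ contains only $a$ and $S_t$ contains only $b$. Thus $b\in S_t\setminus S_s$ and $a\in S_s\setminus S_t$, contrary to Definition 2. So every pair changes order exactly once.

Pass from each list to the next by bubble sort. This swaps adjacent elements, and only those pairs whose order differs in the two lists. We obtain a sequence of lists in which every pair is swapped exactly once.

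At integer time $u$, let $\varphi_a(u)$ be the position of $a$ in the $u$-th list. Interpolate between consecutive integers using one strictly increasing smooth step function whose derivatives all vanish at its ends. Extend by constants. Two of these functions meet only when their elements are swapped, so the graphs form a simple arrangement. Each $S_t$ is a prefix of $\pi_t$ and hence a $k$-set.

The set of the first $k$ elements changes exactly at swaps of positions $k$ and $k+1$. Each such swap lowers the sum of that set, so no set reappears. This proves the last statement. □

## IV. The new construction

We arrange the elements in columns, and describe a set by the height to which each column is filled.

The basic step fills two blocks of columns in three phases. It fills the right block, pours it into the left block, and fills the right block again. Three recursive fillings thus take place on two blocks, a gain of nearly $3/2$. The difficulty is that the two fillings of the right block could make a pair of elements cross twice. We prevent this by tilting the two fillings in opposite directions, and we show that the tilt wastes only a small fraction of the height.

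### A. Schedules

A *profile* is a vector $f\in\mathbb Z^m$. Its $i$-th *increment* is $f_{i+1}-f_i$, and its *mass* is $|f|=\sum_i f_i$. An ordered pair $(f,g)$ of profiles is *forbidden* if there are columns $i<j$ with
$$g_i<f_i\quad\text{and}\quad g_j>f_j .$$
By integrality, such columns satisfy
$$(g_j-g_i)-(f_j-f_i)\ge 2. \tag{1}$$

**Definition 3** (schedule)**.** *A schedule of width $m$ and height $H\ge1$ is a sequence of profiles in $\{0,\dots,H\}^m$ with the following properties.*

1. *It starts at $0$ and ends at $H$.*
2. *Each step is either a* deposit*, which adds one to a column, or a* transfer*, which adds one to a column and subtracts one from another.*
3. *No pair $(f,g)$ with $f$ earlier than $g$ is forbidden.*

*It has* slack *$W$ if there are positive integers $w_1,\dots,w_{m-1}$ with sum $W$ such that the $i$-th increment of every profile lies in $[-w_i,w_i]$. For $m=1$ the slack is $0$.*

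**Lemma 3.** *Suppose that a schedule of width $m$ and height $H$ has $X$ transfers, and let $k\ge mH$. Then there is a separated sequence of more than $X$ distinct $k$-element subsets of $[2k]$.*

*Proof.* Identify the first $mH$ elements of $[2k]$ with the cells $(i,h)\in[m]\times[H]$ in lexicographic order. Call the remaining elements the reservoir. There are at least $k$ of them. To each profile $f$ assign the $k$-element set
$$S(f)=\{(i,h):h\le f_i\}\ \cup\ \{\text{the first }k-|f|\text{ reservoir elements}\}.$$

Let $f$ be earlier than $g$. The mass never decreases, so $S(g)\setminus S(f)$ contains no reservoir element. It consists of cells in columns where $g$ exceeds $f$. The set $S(f)\setminus S(g)$ consists of reservoir elements and cells in columns where $f$ exceeds $g$. Since $(f,g)$ is not forbidden, every column of the first kind is to the left of every column of the second kind. Hence the sequence is separated.

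In particular, each step replaces one element by a smaller one. So the sets are distinct. □

### B. Tilting a schedule

The *right staircase* from height $a$ to height $b\ge a$ is the sequence of profiles that starts at $a$ and fills one row after another, each from right to left, until it reaches $b$. Its steps are deposits, and its increments lie in $\{0,1\}$. The *left staircase* fills each row from left to right, and its increments lie in $\{-1,0\}$. In both, any two entries of a profile differ by at most one.

**Lemma 4.** *Let $\mathcal S$ be a schedule of width $m$ and height $H$, with $X$ transfers and slack $W=\sum_i w_i$. Let $r\ge1$ be an integer, and put $H'=rH+W$. There are three schedules of width $m$ and height $H'$ as follows.*

| schedule | range of the $i$-th increment | transfers |
|---|---|---|
| $\mathcal S^+$ | $[0,\,2w_i]$ | $rX$ |
| $\mathcal S^-$ | $[-2w_i,\,0]$ | $rX$ |
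| $\mathcal S^0$ | $[-w_i,\,w_i]$ | $\lfloor H'/H\rfloor X$ |

*Proof.* Define the profile $o$ by $o_1=0$ and $o_{i+1}=o_i+w_i$. Then $0\le o\le W$. Form $\mathcal S^+$ by concatenating the following stages and deleting consecutive repetitions.

- An initial stage consists of the profiles $\min(o,s)$, where $s$ runs through the right staircase from $0$ to $W$. It leads from $0$ to $o$.
- For each $\ell=0,\dots,r-1$, a middle stage consists of the profiles $o+\ell H+f$, where $f$ runs through $\mathcal S$. It leads from $o+\ell H$ to $o+(\ell+1)H$.
- A final stage consists of the profiles $rH+\max(o,s)$, with $s$ as above. It leads from $o+rH$ to $H'$.

The initial and final stages use only deposits, so there are $rX$ transfers.

Consider the increments. If the $i$-th increments of two vectors lie in an interval, then so do those of their minimum and maximum. Since $w_i\ge1$, the $i$-th increment lies in $[0,w_i]$ during the initial and final stages. During a middle stage it lies in $w_i+[-w_i,w_i]=[0,2w_i]$.

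Now consider forbidden pairs. Every profile of a stage lies between the first and last profiles of that stage. So if $f$ belongs to an earlier stage than $g$, then $f\le g$, and $(f,g)$ is not forbidden. The same inequality holds within the initial or final stage. A middle stage is a translate of $\mathcal S$, and adding the same vector to two profiles does not change their difference. Thus $\mathcal S^+$ is a schedule.

For $\mathcal S^-$, replace $o$ by $W-o$ and the right staircase by the left staircase. The schedule $\mathcal S$ itself is unchanged. The $i$-th increment now lies in $[-w_i,0]$ during the initial and final stages, and in $[-2w_i,0]$ during the middle stages. The rest of the argument is identical.

For $\mathcal S^0$, put $r'=\lfloor H'/H\rfloor$. Use the stages $\ell H+\mathcal S$ for $\ell=0,\dots,r'-1$, followed by the right staircase from $r'H$ to $H'$. The increments lie in $[-w_i,w_i]$, and the same argument excludes forbidden pairs. □

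### C. Doubling the width

Let the *drain* be the right staircase from $0$ to $H'$ on $m$ columns, read backwards. It has $mH'$ steps, each of which removes one unit. Algorithm 1 combines it with the three schedules of Lemma 4.

**Algorithm 1: The doubling step**

```
Input:  a schedule S of width m, and an integer r ≥ 1.
Output: a schedule of width 2m and height H' = rH + W.
1  Start with a left block and a right block of m empty columns each;
   // Phase 1
2  Run S+ on the right block, keeping the left block empty;
   // Phase 2
3  foreach step of S0 do
4      Perform the step on the left block;
5      if it is a deposit then
6          simultaneously perform the next drain step on the right block;
   // Phase 3
7  Run S- on the right block, keeping the left block full;
```

**Lemma 5.** *With the notation of Lemma 4, Algorithm 1 produces a schedule of width $2m$ whose height, slack and number of transfers are*
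$$H'=rH+W,\qquad W'=3W+H',\qquad X'=\bigl(2r+\lfloor H'/H\rfloor\bigr)X+mH'. \tag{2}$$

*Proof.* The schedule $\mathcal S^0$ has exactly $mH'$ deposits. So Phase 2 ends with the left block full and the right block empty, and Phase 3 ends with both full. Each deposit of $\mathcal S^0$ becomes a transfer from the right block to the left block. All other steps keep their type. This proves properties 1 and 2 of Definition 3 and the formula for $X'$.

For the slack, the $i$-th increment within the left block has absolute value at most $w_i$. Within the right block the bound is $2w_i$, which also covers the drain. The increment between the blocks has absolute value at most $H'$. These bounds sum to $3W+H'$.

It remains to prove property 3. Suppose that $f$ is earlier than $g$, and that $g_i<f_i$ and $g_j>f_j$ for some $i<j$.

*Case 1: both columns are in the left block.* Over the whole algorithm, the left block runs through $\mathcal S^0$ once, with repetitions. This contradicts property 3 for $\mathcal S^0$.

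*Case 2: column $i$ is in the left block and column $j$ is in the right block.* Since $f_i>0$, the profile $f$ comes after Phase 1. Since $g_i<H'$, the profile $g$ comes before Phase 3. So both are in Phase 2. No column of the right block increases in that phase, which contradicts $g_j>f_j$.

*Case 3: both columns are in the right block.* The two profiles cannot be in the same phase, because $\mathcal S^+$ and $\mathcal S^-$ are schedules and the drain only decreases. The height of column $j$ minus the height of column $i$ is

- at least $0$ throughout Phase 1,
- between $-1$ and $1$ throughout Phase 2,
- at most $0$ throughout Phase 3.

From any phase to a later one, this difference therefore increases by at most $1$. This contradicts (1). □

### D. The overall construction and its size

Start from the schedule of width $1$ and height $1$, which consists of one deposit. Apply Algorithm 1 repeatedly with $r=12$. Let $H_t$, $W_t$ and $X_t$ be the parameters after $t$ rounds, and let $\mu_t=2^tH_t$ be the number of cells. Table II lists the first values given by (2).

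TABLE II: The first four rounds

| $t$ | $H_t$ | $W_t$ | $\mu_t$ | $X_t$ |
|---|---|---|---|---|
| 1 | 12 | 12 | 24 | 12 |
| 2 | 156 | 192 | 624 | 756 |
| 3 | 2064 | 2640 | 16512 | 36228 |
| 4 | 27408 | 35328 | 438528 | 1559700 |

In each round the inherited slack triples, while the height grows more than tenfold. The slack therefore stays proportional to the height, and the same $r$ works in every round.

**Lemma 6.** *For all $t\ge1$, we have $\mu_t\le 24\cdot 26.6^{\,t-1}$ and $X_t\ge 12\cdot 37^{\,t-1}$.*

*Proof.* Put $\omega_t=W_t/H_t$. We claim that $1\le\omega_t\le1.3$ for $t\ge1$. We have $\omega_1=1$, and by (2),
$$\omega_{t+1}=1+\frac{3\omega_t}{12+\omega_t}.$$
If $1\le\omega_t\le1.3$, the right side lies between $1$ and $1+3.9/13.3<1.3$. This proves the claim.

It follows that $13H_t\le H_{t+1}\le13.3H_t$. Hence $\mu_{t+1}\le26.6\,\mu_t$ and $X_{t+1}\ge(24+13)X_t$. The lemma follows from $\mu_1=24$ and $X_1=12$. □

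*Proof of Theorem 1.* We first find, for every $k\ge1$, a separated sequence of at least $k^{1.1}/102$ distinct $k$-element subsets of $[2k]$. We use the numerical facts
$$24^{1.1}<33,\qquad 26.6^{1.1}<37.$$
The second holds because $(37/26.6)^{10}>27>26.6$.

If $k<24$, a single set suffices. Otherwise choose $t\ge1$ with
$$24\cdot26.6^{\,t-1}\le k<24\cdot26.6^{\,t}.$$
Then $\mu_t\le k$, so Lemma 3 applies. By Lemma 6, the number of sets it gives exceeds
$$X_t\ \ge\ \frac{12}{37}\,37^{t}\ \ge\ \frac{12}{37}\Bigl(\frac{k}{24}\Bigr)^{1.1}\ \ge\ \frac{k^{1.1}}{102}.$$

Now let $n\ge2k$. Choose $\lfloor n/(2k)\rfloor\ge n/(4k)$ disjoint intervals of length $2k$ in $[n]$. Place a copy of the sequence in each interval, and concatenate the copies from the rightmost interval to the leftmost. A set from a later copy lies entirely to the left of a set from an earlier copy, so the concatenation is separated. It has at least $nk^{1/10}/408$ distinct sets.

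Lemma 2 gives the arrangement. Its first and last $k$-sets differ, so it has at least two $k$-sets. By the last statement of Lemma 2, the number of vertices with exactly $k-1$ pseudolines below them is therefore at least half the number of $k$-sets. □

## V. Consequences

### A. Reduced words

Let $s_k$ be the transposition of positions $k$ and $k+1$. A word in $s_1,\dots,s_{n-1}$ is *reduced* if no shorter word has the same product. The largest possible multiplicity of one generator is studied in [16].

**Corollary 1.** *For $1\le k\le n/2$, some reduced word for the order-reversing permutation of $[n]$ contains $s_k$ a total of $\Omega(nk^{1/10})$ times.*

*Proof.* The swaps in the proof of Lemma 2 reverse the list and exchange each pair once, so they form a reduced word. The occurrences of $s_k$ are the vertices counted in Theorem 1. □

For even $n$ and $k=n/2$, these occurrences are the halving pseudolines of the corresponding generalized configuration of points [14]. There can thus be $\Omega(n^{1.1})$ of them.

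### B. Comparing kNN with the ε-minpts query

Write $\|x\|_2$ for the Euclidean norm.

**Theorem 2.** *Let $1\le k\le n/2$ and $\eta>0$. There are a norm $N$ on $R^3$ with $(1-\eta)\|x\|_2\le N(x)\le(1+\eta)\|x\|_2$, a set $P$ of $n$ points, and a segment, all depending on $n$, $k$ and $\eta$, such that the following hold as $q$ traverses the segment.*

1. *The sweep is single-crossing.*
2. *For every $\epsilon$, the set $Ball(q,\epsilon)\cap P$ changes at most $n$ times, and the answer to the ε-minpts query changes at most once.*
3. *The set $NN(k,q,P)$ takes at least $nk^{1/10}/408$ distinct values.*

*Proof.* Let $\varphi_1,\dots,\varphi_n$ be the smooth functions constructed for Theorem 1. Rescale the parameter so that all crossings occur inside $(1,2)$. Choose distinct angles $\theta_1,\dots,\theta_n\in[0,2\pi)$, and put
$$p_a=-(\cos\theta_a,\sin\theta_a,0),\qquad q(\tau)=(0,0,\tau),\quad 1\le\tau\le2 .$$
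Every $p_a$ has Euclidean distance $\sqrt{1+\tau^2}$ from $q(\tau)$.

The directions of the vectors $q(\tau)-p_a$ trace $n$ disjoint compact meridian arcs in the open upper hemisphere. Using cutoff functions around these arcs and their antipodes, choose a smooth even function $\psi$ on the unit sphere whose value in the direction of $q(\tau)-p_a$ is $\varphi_a(\tau)$. For small $\lambda>0$, define $N(0)=0$ and
$$N(x)=\|x\|_2\bigl(1+\lambda\,\psi(x/\|x\|_2)\bigr).$$

This function is even, positively homogeneous, and positive away from the origin. The Hessian of $N^2$ is homogeneous of degree zero and equals $2I+O(\lambda)$ on the unit sphere. So $N^2$ is convex for small $\lambda$. Its sublevel set $\{N\le1\}$ is then convex, and $N$ is a norm. It satisfies the required bounds when $\lambda$ is small enough.

The distance functions are
$$D_a(\tau)=\sqrt{1+\tau^2}\,\bigl(1+\lambda\varphi_a(\tau)\bigr).$$
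At each $\tau$ they have the same order as the values $\varphi_a(\tau)$. This proves statements 1 and 3.

For small $\lambda$, every $D_a$ is strictly increasing on $[1,2]$. Points can therefore only leave $Ball(q,\epsilon)$, which proves statement 2. □

In this sweep, a list of $k$ neighbors certifying that $q$ is a core-point needs at most $n$ replacements for as long as $q$ remains one. An explicit list of the $k$ *nearest* neighbors needs $\Omega(nk^{1/10})$ replacements over the sweep.

The restriction in statement 1 is what makes the result depend on Theorem 1. Without it, the same perturbation realizes arbitrary smooth curves, and a large gap is easy to obtain. Theorem 2 counts changes of answers. It is not a lower bound on the time of one static DBSCAN computation.

## VI. Conclusion

A level in an arrangement of $n$ pseudolines can have $\Omega(n^{1.1})$ vertices, so the worst-case exponent lies between $1.1$ and $4/3$. The construction fills one block of columns twice with opposite tilts, and gains a constant factor per round at a constant-factor cost in size. For the neighbor queries of DBSCAN, it shows that the single-crossing property does not make the number of kNN sets nearly linear.

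We do not claim that the exponent $1.1$ is optimal, or that the arrangements can be drawn with straight lines. In particular, the construction gives no new lower bound for the sweeps of Lemma 1. It shows that a near-linear upper bound for any of them must use more than the single-crossing property.
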